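# The Capacity of Decision Trees with Stochastic Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data can be fitted by the decision trees of Jurgenson and Mansour (2018), in which a node with weight vector $\|w\|\le 1$ sends a unit input $x$ to one of its children with probability $(1+w\cdot x)/2$. Consider trees with $s$ constant leaves in dimension $d\ge 2$, and any fixed error in $(0,1/2)$, measured over the random routing. The largest set on which every labeling can be fitted has size
$$\exp\Big(\Theta\big(\sqrt{\ln s\cdot\ln\min\{d,\ln s\}}\big)\Big),$$
which is $s^{o(1)}$ uniformly in $d$. Wherever $m$ points are placed, almost all of their labelings require $m^{\Omega(\ln m/\ln\ln m)}$ leaves, and this is tight for $d\ge\ln m$. The same quantity governs the sample complexity of agnostic learning.

## 1. Introduction

A decision tree can fit any sample. Given $m$ distinct points with arbitrary labels, some tree of decision stumps with $m$ leaves makes no mistakes. The capacity of a tree therefore grows at least linearly with its size, and so does the amount of data needed to learn it.

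Jurgenson and Mansour (2018) proposed to replace the stumps by *stochastic linear classifiers*, which output $1$ with probability $(1+w\cdot x)/2$. For this class the Gini index of a split can be minimized efficiently, and they present the resulting trees as a way to fit data that is not linearly separable. Their size guarantees (Theorems 5.1 and 6.4 of their paper) assume either a margin or the Weak Stochastic Hypothesis Assumption. On a finite sample the second assumption is, by the minimax theorem, again linear separability with a margin.

This leaves open how well such trees fit general labels. Two nearby points with different labels clearly force a large tree. One could hope that this is the only obstacle, and that once a feature map spreads the points out, a tree of size $\mathrm{poly}(m)$ fits any labeling.

**Our Contributions:** We show that no placement of the points achieves this, and we find the correct size up to a constant factor in the exponent. All results are for unit inputs in dimension $d\ge2$ and constant leaves, and the error includes the randomness of the routing.

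1. *A lower bound.* For every set of $m$ points and almost every labeling, training error below $1/2-2m^{-1/4}$ requires $\exp(\Omega(\ln^2m/\ln\min\{d,\ln m\}))$ leaves. This is superpolynomial in $m$ in every dimension. It applies to all trees, so changing the algorithm or the splitting criterion cannot avoid it.

2. *A matching example.* In every dimension there are $m$ points on which every labeling is fitted, to any fixed error, with $\exp(O(\ln^2m/\ln\min\{d,\ln m\}))$ leaves.

3. *Sample complexity.* A tree with $s$ leaves has about $sd$ parameters. Nevertheless $s^{o(1)}/\epsilon^2$ examples suffice for expected excess error $\epsilon$, in any dimension, and we determine the order of the $o(1)$ term.

The main tool is a regret bound for online prediction under logarithmic loss that depends on the loss of the comparator but not on the number of rounds. This allows us to treat very unbalanced trees.

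Section 3 defines the model and Section 4 states the results. Section 5 bounds the number of inputs that one tree can tell apart. Section 6 turns this into a bound on the whole class, and Section 7 gives the construction. Technical proofs appear in the appendices.

## 2. Related Work

Trees of decision stumps with $s$ leaves have VC dimension at least $s$ and at most $O(s\log(sd))$ (Leboeuf et al., 2020). For stochastic linear trees, parameter counting in the style of Goldberg and Jerrum (1995) gives pseudo-dimension $O(sd\log s)$. We are not aware of an earlier bound for this class that is sublinear in $s$, or of a superpolynomial size lower bound that holds for every point set.

The quantity studied in Section 5 is a Shtarkov sum (Shtarkov, 1987). Liu et al. (2024) showed that such sums, taken over trees of contexts, characterize minimax regret under logarithmic loss. Rakhlin and Sridharan (2015) proved regret $O(\sqrt{n\log n})$ in $n$ rounds for the experts $(1+w\cdot x)/2$, using a logarithmic barrier. Jia et al. (2025) obtained $\tilde O(\sqrt n)$ by an entropy method. These results control a tree through its depth $n$. They give nothing beyond the trivial bound once $n\ge\ln^2s$, and a tree with $s$ leaves can have depth $s-1$. Our forecaster follows the potential method (Cesa-Bianchi and Lugosi, 2006), with a different potential and clipped steps.

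For $d=3$, a stochastic linear classifier with $\|w\|=1$ is a projective measurement of a pure qubit. Lumbreras et al. (2024) learn such a state with polylogarithmic regret by measuring in pairs of directions close to the current estimate. Our construction borrows this idea, and it corrects mistakes with the backtracking walk of Feige et al. (1994). To these we add a code whose dimension decreases with the scale, which is what matches the lower bound.

## 3. Model

Let $d\ge2$, let $X$ be the unit sphere of $\mathbb R^d$, and let $B$ be the unit ball. Each internal node of a *stochastic tree* $T$ holds a vector $w\in B$. On input $x\in X$ it outputs $1$ with probability $(1+w\cdot x)/2$, independently of the other nodes, and the input continues to the corresponding child. The *size* of $T$ is its number of leaves.

For $z\in B$ define
$$q_z(x)=\frac{1-z\cdot x}{2},\qquad \ell_z(x)=-\ln(1-q_z(x))=\ln\frac{2}{1+z\cdot x}\in[0,\infty].$$
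The path to a leaf $v$ defines vectors $z_1,\dots,z_n$, where $z_t=w$ if the $t$-th node holds $w$ and outputs $1$, and $z_t=-w$ if it outputs $0$. The input $x$ reaches $v$ with probability
$$p_v(x)=e^{-F_v(x)},\qquad F_v(x)=\sum_{t=1}^n\ell_{z_t}(x).$$

Each leaf holds a constant $y_v\in[0,1]$, its probability of predicting $1$. The tree predicts $1$ with probability $f_T(x)=\sum_vy_vp_v(x)$, and its error on $(x,y)\in X\times\{0,1\}$ is
$$|f_T(x)-y|=y+(1-2y)f_T(x).\tag{1}$$
This is the error defined by Jurgenson and Mansour (2018). The *training error* is its average over a sample. Let $\mathcal F_{s,d}$ be the class of functions $f_T$ of trees of size at most $s$. For $s\ge8$ put
$$\Lambda=\Lambda(s,d)=\sqrt{\ln s\cdot\ln\min\{d,\ln s\}}.$$
The letters $c,C$ denote positive absolute constants, which may change between statements. A subscript $\epsilon$ allows dependence on $\epsilon$ only.

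**Scope:** Inputs in $B$ can be lifted to the sphere with one more coordinate. Our lower bounds on size therefore cover bias terms and any feature map into a unit ball that is chosen without the labels. Placing stochastic linear classifiers in the leaves only doubles the size. We do not treat leaves that hold deterministic hyperplanes.

One may also predict by thresholding $f_T$ at $1/2$. If this is correct with margin $\eta$ on every sample point, then the training error is at most $1/2-\eta$, and our bounds apply. Some margin is necessary, since without one a single node shatters $d$ orthonormal points.

## 4. The Capacity of Stochastic Trees

**Definition 4.1** *The capacity $\mathrm{cap}_\epsilon(s,d)$ is the largest number of points of $X$ on which every labeling has training error at most $\epsilon$ under some stochastic tree of size at most $s$.*

**Theorem 4.1** *For every $\epsilon\in(0,1/2)$, $d\ge2$ and $s\ge s_\epsilon$,*
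$$e^{c_\epsilon\Lambda(s,d)}\le\mathrm{cap}_\epsilon(s,d)\le\frac{e^{C\Lambda(s,d)}}{(1/2-\epsilon)^2}.$$

The capacity is thus $\exp(\Theta(\sqrt{\ln s}))$ on the circle. It grows to $\exp(\Theta(\sqrt{\ln s\ln\ln s}))$ at $d=\ln s$, and further dimensions affect only the constant in the exponent. The next theorem reads this as a bound on size, and shows that smaller trees barely improve on random guessing.

**Theorem 4.2** *Let $d\ge2$, let $m$ exceed an absolute constant, and let $E=\ln^2m/\ln\min\{d,\ln m\}$.*

1. *Fix any $x_1,\dots,x_m\in X$. For all but an $e^{-2\sqrt m}$ fraction of the labelings, every stochastic tree of size at most $e^{cE}$ has training error at least $1/2-2m^{-1/4}$.*
2. *For every $\epsilon\in(0,1/2)$ there are $m$ points of $X$ on which every labeling is fitted, with error at most $\epsilon$ at each point, by a stochastic tree of size at most $e^{C_\epsilon E}$.*

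Low capacity also has a benefit. Let $\mathcal E(m,s,d)$ be the minimax expected excess error, relative to the best function in $\mathcal F_{s,d}$, given $m$ i.i.d. examples from an arbitrary distribution on $X\times\{0,1\}$. The learner may output any randomized classifier.

**Theorem 4.3** *Let $d\ge2$ and let $s$ exceed an absolute constant. Empirical error minimization achieves $\mathcal E(m,s,d)\le e^{C\Lambda}/\sqrt m$ for all $m$. Conversely, $\mathcal E(m,s,d)\ge e^{c\Lambda}/\sqrt m$ for all $m\ge e^{C\Lambda}$.*

Appendix D derives these three theorems from Theorems 6.1 and 7.1 below.

## 5. How Many Inputs a Tree Can Distinguish

Define the Shtarkov sum of a tree by
$$Z(T)=\sum_{v\in Leaves(T)}\ \max_{x\in X}p_v(x).$$
For a deterministic tree this is the number of reachable leaves. For a stochastic tree it is much smaller.

**Theorem 5.1** *Let $d\ge2$ and $s\ge8$. Every stochastic tree of size at most $s$ has $Z(T)\le e^{C\Lambda(s,d)}$.*

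This already gives a lower bound for an explicit task. If the leaves are labeled by $N$ equally likely classes, the accuracy is at most $Z(T)/N$. Constant accuracy therefore requires size $N^{\Omega(\ln N/\ln\ln N)}$, however well the classes are separated.

**Overview:** We construct a distribution on the leaves that nearly dominates $p_v(x)$ for all $x$ at once. It is generated by a forecaster that walks down the tree and guesses the input. In round $t$ it chooses $\hat x_t\in B$, observes $z_t$, and loses $\ell_{z_t}(\hat x_t)$. Only leaves with $F_v(x)\le\ln s$ matter, but their depth $n$ can be close to $s$. Even an additive $\ln n$ in the regret would make the bound trivial.

**Algorithm** `ClippedForecaster`**:** The parameters are $K\ge140$ and an initial state $\theta_0\in\mathbb R^d$. For $r\ge K$ let
$$J(r)=2+\ln\frac rK,\qquad\Psi(r)=K\ln\Big(1+\frac K{J(r)}\Big),\qquad\delta(r)=-\Psi'(r)=\frac{K^2}{rJ(r)(K+J(r))}.$$
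In state $\theta$, put $\rho=\sqrt{K^2+\|\theta\|^2}$ and choose $\hat x=(1-\delta(\rho))\,\theta/\rho$. After observing $z$, move to the state
$$\theta+\lambda z,\qquad\lambda=\min\Big\{\frac1{1+z\cdot\hat x},\ \frac\rho2\Big\}.$$
The potential of the state $\theta$ against a comparator $x$ is $V_x(\theta)=\rho+\Psi(\rho)-\theta\cdot x$. Appendix A proves the following regret bound.

**Lemma 5.1** *For every $n$, every $z_1,\dots,z_n\in B$ and every $x\in B$,*
$$\sum_{t=1}^n\ell_{z_t}(\hat x_t)\le\Big(1+\frac{140}K\Big)\sum_{t=1}^n\ell_{z_t}(x)+2V_x(\theta_0).$$

Taking $\theta_0=0$ and $K=140\sqrt{L/\ln L}$, for $L\ge2$, gives regret $O(\sqrt{L\ln L})$ against all comparators of loss at most $L$, for any dimension and any number of rounds.

**Proof of Theorem 5.1** Let $\mu=\min\{d,\ln s\}\ge2$ and $K=140\sqrt{\ln s/\ln\mu}$, so that $140\le K\le140\ln s$. We first find a set $\Theta$ of at most $e^{2K}$ initial states such that every $x\in X$ has some $\theta_0\in\Theta$ with
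$$V_x(\theta_0)\le V:=\tfrac32K+K\ln(1+\min\{d,K\}).\tag{2}$$
If $d>K$, take $\Theta=\{0\}$, since $V_x(0)=K+K\ln(1+K/2)$.

If $d\le K$, take an $e^{-K/(2d)}$-net of $X$ with at most $3^de^{K/2}\le e^{2K}$ points, which exists by the standard volume bound. Let $\Theta$ consist of the vectors $Ke^{K/d}u$ for $u$ in the net. For the $u$ nearest to $x$,
$$\rho-\theta_0\cdot x\le K+Ke^{K/d}(1-u\cdot x)\le\tfrac32K.$$
Also $J(\rho)\ge K/d$, so $\Psi(\rho)\le K\ln(1+d)$. This proves (2).

Run the forecaster from $\theta_0$ along each path of $T$, and set $Q_{\theta_0}(v)=\prod_t(1+z_t\cdot\hat x_t)/2$. The guess $\hat x_t$ depends only on the current node, and the two outgoing edges have opposite vectors $z_t$. Hence $Q_{\theta_0}$ is a probability distribution on the leaves.

Leaves with $\max_xp_v(x)<1/s$ contribute at most $1$ to $Z(T)$. For any other leaf, the maximizer $x$ has $F_v(x)\le\ln s$, so Lemma 5.1 and (2) give
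$$\max_xp_v(x)\le\exp\Big(2V+\frac{140\ln s}K\Big)\sum_{\theta_0\in\Theta}Q_{\theta_0}(v).$$
Summing over the leaves,
$$Z(T)\le1+\exp\big(2K+2V+140\ln s/K\big).$$
Here $140\ln s/K=\Lambda$. Since $\min\{d,K\}\le140\mu$, we also have $K+V=O(K\ln\mu)=O(\Lambda)$. ■

## 6. From One Tree to the Whole Class

Theorem 5.1 concerns a fixed tree. A learner chooses the tree after seeing the labels, and it need not distinguish points that share a label. We account for this through the Rademacher complexity. Fix $x_1,\dots,x_m\in X$, let $\sigma_i$ be independent uniform signs, and define
$$R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1{\sqrt m}\sum_{i=1}^m\sigma_ig(x_i).$$

**Theorem 6.1** *For $d\ge2$, $s\ge8$ and any $x_1,\dots,x_m\in X$, we have $R(\mathcal F_{s,d})\le e^{C\Lambda(s,d)}$.*

We use four standard facts. For the first three, see Mohri et al. (2018).

- **(R1)** $R$ is monotone, positively homogeneous and subadditive under sums of classes. It is unchanged by negation and by taking the closed convex hull. In particular, if $0\in\mathcal G$, the nonnegative combinations of $\mathcal G$ with total weight at most $W$ have complexity at most $W\,R(\mathcal G)$.
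- **(R2)** If $\phi$ is $a$-Lipschitz, then $R(\phi\circ\mathcal G)\le aR(\mathcal G)$.
- **(R3)** If $\kappa$ is a positive semidefinite kernel on $B$ with $\kappa(z,z)\le1$, then $R(\{\kappa(z,\cdot):z\in B\})\le1$.
- **(R4)** For $n$ classes with values in $[0,M]$, $R(\bigcup_j\mathcal G_j)\le\max_jR(\mathcal G_j)+M\sqrt{2\ln n}$. This holds because, by bounded differences, each supremum is sub-Gaussian with variance proxy $M^2$.

The key step is that the loss along a path, once truncated, has small complexity even when the path is very long. Appendix B proves the following.

**Lemma 6.1** *For an integer $M\ge1$, let $\mathcal P_M$ be the class of functions $\min\{M,\sum_{t=1}^n\ell_{z_t}\}$ with $1\le n\le s$ and $z_t\in B$. Then $R(\mathcal P_M)\le165M^2+M\sqrt{2\ln s}$.*

**Proof of Theorem 6.1** We may assume that trees have at least two leaves, so all paths have length between $1$ and $s$. Let $Z^*\ge1$ be the bound of Theorem 5.1. For $a\in[0,M]$ define
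$$\chi_M(a)=e^{-\max\{a,M-1\}}-e^{-M}.$$
This function is $e^{1-M}$-Lipschitz, takes values in $[0,e^{1-M}]$, and vanishes at $a=M$. By telescoping, $e^{-F}=\sum_{M\ge1}\chi_M(\min\{M,F\})$ for every $F\in[0,\infty]$. Therefore
$$f_T=\sum_{M\ge1}\ \sum_{v\in Leaves(T)}y_v\,\chi_M(\min\{M,F_v\}),$$
and the series converges uniformly.

The term of a leaf $v$ in layer $M$ vanishes on all of $X$ unless $\max_xp_v(x)>e^{-M}$. At most $\min\{s,Z^*e^M\}$ leaves satisfy this. By Lemma 6.1, (R2) and (R4), the class $(\chi_M\circ\mathcal P_M)\cup\{0\}$ has complexity at most $e^{1-M}(167M^2+M\sqrt{2\ln s})$. Now (R1) gives
$$R(\mathcal F_{s,d})\le e\sum_{M\ge1}\min\{se^{-M},Z^*\}\big(167M^2+M\sqrt{2\ln s}\big)=O(Z^*\ln^3s),$$
where the sum is split at $M=\ln s$. Since $\Lambda\ge\sqrt{\ln2\cdot\ln s}$, the factor $\ln^3s$ is absorbed in $e^{C\Lambda}$. ■

By (R1), the same bound holds for weighted averages of any number of trees of size at most $s$.

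## 7. A Matching Construction

A tree *$\epsilon$-identifies* $x_1,\dots,x_N$ if its leaves can be given indices so that each $x_i$ reaches a leaf of index $i$ with probability at least $1-\epsilon$. Such a tree fits every labeling of these points, with error at most $\epsilon$ at each point, by a change of leaf labels alone.

**Theorem 7.1** *Let $\epsilon\in(0,1/2)$, let $d\ge2$ and $H\ge1$ be integers, and let $g=\ln\min\{d,H+1\}$. Some stochastic tree of size at most $\exp(C_\epsilon H^2g)$ $\epsilon$-identifies at least $\exp(Hg/16)$ points of $X$.*

**Overview:** Call the output $0$ a *miss*. For a unit vector $w$, the miss probability is $\|w-x\|^2/4$. If $w$ is close to $x$, misses are rare, and a long sequence of nodes needs few leaves. We use this to read $\Omega(k)$ bits about $x$ at scale $16^{-j}$ while adding $O(jk^2)$ to the logarithm of the size. Maximizing $\sum_jk_j$ for a given $\sum_jjk_j^2$ suggests taking $k_j$ proportional to $1/j$. We therefore set
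$$r_j=16^{-j},\qquad k_j=\min\{d-1,\lceil H/j\rceil\},\qquad A=\lceil513(4/\epsilon)^4\rceil.$$

**The codebook:** For each $k$, fix a code in $\{\pm1\}^k$ with minimum distance at least $k/4$ and at least $e^{k/8}$ words. A greedy choice gives one, since by Hoeffding's inequality a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube.

The codebook is a rooted tree of unit vectors, called *centers*, with levels $0,\dots,2H$. Its root is arbitrary. For a center $u$ at level $j-1$, write $r=r_j$ and $k=k_j$, and fix orthonormal vectors $e_1,\dots,e_k$ orthogonal to $u$. The center $u$ has one child for each codeword $\xi$:
$$u_\xi=\sqrt{1-r^2}\,u+\frac r{\sqrt k}\sum_{i=1}^k\xi_ie_i.$$
Below each center of level $H$, select one center of level $2H$. These are the points to be identified.

**Algorithm** `Step`**:** The argument is a center $u$ at level $j-1$, with $r,k,e_i$ as above. For each $i\le k$ and each sign, apply the classifier
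$$w_i^\pm=\sqrt{1-r^2}\,u\pm re_i$$
exactly $Ak/r^2$ times, and let $Y_i^\pm$ count its misses. As soon as the total number of misses exceeds $16Ak^2$, stop and return the parent of $u$, or $u$ itself if it is the root. If this never happens, form the vector of signs of $Y_i^--Y_i^+$, find the nearest codeword $\xi$, and return $u_\xi$. Ties are broken by a fixed rule.

Appendix C proves the following.

**Lemma 7.1** *Let the input $x$ be a center of level $2H$, and let $u$ have level $j-1<2H$. With probability at least $1-513/A$,* `Step` *returns the neighbor of $u$ on the codebook path to $x$. As a stochastic tree,* `Step` *has at most $\exp(100Ajk_j^2)$ leaves.*

**Proof of Theorem 7.1** Start at the root of the codebook and call `Step` $2H$ times, each time on the center returned by the previous call. Call $t$ is made at a level $j-1$ with $j\le t$. If $j<t/2$, abort instead of making the call. At the end, output the level-$H$ ancestor of the current center. The output is arbitrary after an abort, or if there is no such ancestor. This procedure is a stochastic tree.

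*Correctness.* Each call fails with conditional probability at most $(\epsilon/4)^4$. The probability that, for some $t$, more than $t/4$ of the first $t$ calls fail is thus at most $\sum_{t\ge1}2^t(\epsilon/4)^t\le\epsilon$.

Suppose this does not happen. A successful call decreases the codebook distance to $x$ by one, and a failed call increases it by at most one. After $t$ calls the distance is at most $2H-t/2$, so the level is at least $t/2$ and there is no abort. The final distance is at most $H$, so the final center has the same level-$H$ ancestor as $x$.

*Size.* Let $\Sigma=\sum_{j\le H}k_j$. The number of points is at least $e^{\Sigma/8}$. The sequence $k_j$ is nonincreasing, and $jk_j\le2H$ for $j\le H$. Hence the logarithm of the size is at most
$$\sum_{t=1}^{2H}100A\,t\,k_{\lceil t/2\rceil}^2\le400A\sum_{j=1}^Hjk_j^2\le800AH\Sigma.$$
For $1\le i\le k_1=\min\{d-1,H\}$, the number of $j\le H$ with $k_j\ge i$ lies between $H/(2i)$ and $2H/i$. The harmonic sum $\sum_{i\le k_1}1/i$ lies between $g$ and $2g$. So $Hg/2\le\Sigma\le4Hg$, and the theorem holds with $C_\epsilon=3200A$. ■

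## 8. Conclusion

Stochastic linear splits are easy to optimize, but they reduce the capacity of a tree with $s$ leaves from at least $s$ to $e^{\Theta(\Lambda(s,d))}$. No algorithm fits general labels with such a tree of polynomial size, under any placement of the inputs. On the best placement, quasi-polynomial size is necessary and sufficient for fixed error. For the same reason, these trees generalize from far fewer examples than they have leaves.

We have not determined the constant in the exponent, or the capacity when $\epsilon$ tends to zero with $s$. Theorem 4.3 is statistical and makes no claim about running time. It would also be interesting to know how much capacity is recovered by merging nodes into a branching program.

## Appendix A. The regret of `ClippedForecaster`

**Proof of Lemma 5.1** We may assume that the loss of $x$ is finite. Consider one round, with state $\theta$ and next state $\theta'=\theta+\lambda z$, and let $\rho,\rho'$ be the corresponding values. Write
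$$J=J(\rho),\qquad\delta=\delta(\rho),\qquad u=1+z\cdot\hat x,\qquad\ell=\ell_z(\hat x)=\ln(2/u).$$
We show that
$$\ell-\ell_z(x)+V_x(\theta')-V_x(\theta)\le\frac{70\,\ell}K.\tag{3}$$
Since $\rho\ge K$ and $J\ge2$, we have $\delta\le1/2$. Since $\|\hat x\|\le1-\delta$, we have $\delta\le u\le2-\delta$, and so $u(2-u)\ge\delta$.

**The change in the potential.** Let $a=z\cdot\theta/\rho\in[-1,1]$. Then $u-1=(1-\delta)a$, so $1-a^2\le u(2-u)$. We have $\rho'^2\le(\rho+\lambda a)^2+\lambda^2(1-a^2)$ and $\rho+\lambda a\ge\rho/2$. Therefore
$$\rho'-\rho\le\lambda a+\frac{\lambda^2u(2-u)}\rho.\tag{4}$$

Also $|\rho'-\rho|\le\lambda\le\rho/2$. Every $r$ between $\rho$ and $\rho'$ thus satisfies $r\ge\max\{K,\rho/2\}$ and $J(r)\ge J-\ln2\ge J/2$. It follows that $\delta(r)\le8\delta$ and
$$\Psi''(r)=\frac{\delta(r)}r\Big(1+\frac1{J(r)}+\frac1{K+J(r)}\Big)\le\frac{32\delta}\rho.$$
By Taylor's theorem and (4),
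$$
\begin{aligned}
V_x(\theta')-V_x(\theta)&\le(1-\delta)(\rho'-\rho)+\frac{16\delta\lambda^2}\rho-\lambda z\cdot x\\
&\le\lambda(u-1)+\frac{17\lambda^2u(2-u)}\rho-\lambda z\cdot x.
\end{aligned}
$$

The inequality $\ln y\le y-1$, at $y=\lambda(1+z\cdot x)$, gives
$$\ell-\ell_z(x)=\ln\frac{1+z\cdot x}u\le\lambda(1+z\cdot x)-1+\ln\frac1{\lambda u}.$$
Add the last two bounds and use $\lambda u\le1$. The left side of (3) is then at most
$$17\,\frac{\lambda(2-u)}\rho+\ln\frac1{\lambda u}.\tag{5}$$
Put $b=J/K$, so that $1/(\rho\delta)=b(1+b)$.

**The first term of (5).** If $\ell\le J$, then $\lambda\le1/u$ and the convexity of the exponential give
$$\frac{\lambda(2-u)}\rho\le\frac{e^\ell-1}\rho\le\frac{\ell\,e^J}{J\rho}=\frac{e^2\ell}{JK}\le\frac{4\ell}K.$$
If $\ell>J$, then $\lambda/\rho\le\min\{1/2,\,b(1+b)\}\le3b/2$. Hence $\lambda(2-u)/\rho\le3b\le3\ell/K$.

**The second term of (5).** It vanishes unless $\lambda=\rho/2<1/u$. In that case $\ell>\ln\rho\ge J$, because $K\ge e^2$. Moreover,
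$$\frac1{\lambda u}\le\frac2{\rho\delta}=2b(1+b)\le e^{2b}.$$
The term is therefore at most $2b\le2\ell/K$. As $17\cdot4+2=70$, this proves (3).

Sum (3) over the rounds. The potential is nonnegative, so
$$\Big(1-\frac{70}K\Big)\sum_t\ell_{z_t}(\hat x_t)\le\sum_t\ell_{z_t}(x)+V_x(\theta_0).$$
For $K\ge140$ we have $(1-70/K)^{-1}\le1+140/K\le2$, and the lemma follows. ■

## Appendix B. The complexity of a truncated path

We prove Lemma 6.1 by expressing every function in $\mathcal P_M$ through three simple classes.

### B.1. Three simple classes

For $a>0$, the function $\kappa_a(z,x)=e^{-aq_z(x)}=e^{-a/2}e^{az\cdot x/2}$ is a positive semidefinite kernel on $B$ with diagonal at most $1$. So (R3) applies to it, and also to the linear kernel.

**Truncated linear functions.** Let $\mathcal A=\{\min\{M,nq_z\}:z\in B,\ 1\le n\le s\}$, where $n$ is an integer. For fixed $n$, such a function equals $\phi(\kappa_{n/M}(z,\cdot))$, where $\phi(y)=M\min\{1,-\ln y\}$ is $eM$-Lipschitz on $(0,1]$. By (R2)–(R4),
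$$R(\mathcal A)\le eM+M\sqrt{2\ln s}.$$

**Hinges.** Let $\mathcal H=\{(q_z-\tau)_+:z\in B,\ \tau\in[0,1]\}$, which contains $0$. Since $q_z(x)-\tau=(1/2-\tau)-z\cdot x/2$, facts (R1)–(R3) give $R(\mathcal H)\le1/2+1/2=1$.

**Single losses.** Let $\mathcal G=\{\min\{M,\ell_z\}-q_z:z\in B\}\cup\{0\}$, whose functions take values in $[0,M]$. Since $\ell_z=-\ln q_{-z}$,
$$\min\{M,\ell_z\}=\sum_{j=1}^M\min\{1,(\ell_z-j+1)_+\}=\sum_{j=1}^M\psi\big(\kappa_{e^j}(-z,\cdot)\big).$$
Here $\psi(y)$ equals $0$ for $y\le e^{-e}$, equals $1$ for $y\ge1/e$, and equals $1-\ln\ln(1/y)$ in between. Its Lipschitz constant is $e^{e-1}<6$. Hence
$$R(\mathcal G)\le6M+\tfrac12+M\sqrt{2\ln2}\le8M.$$

### B.2. Decomposing a path

**Proof of Lemma 6.1** Fix $z_1,\dots,z_n\in B$, with average $\bar z$. Put
$$F=\sum_t\ell_{z_t},\qquad D=\sum_tq_{z_t}=nq_{\bar z},\qquad\Omega=\{x\in X:D(x)\le M\}.$$
Note that $F\ge D$. We construct functions $g_t\ge0$ such that, on all of $X$,
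$$\min\{M,F\}=\min\Big\{M,\ \min\{M,D\}+\sum_tg_t\Big\}.\tag{6}$$
Outside $\Omega$ both sides equal $M$, whatever the $g_t\ge0$ are. If $\Omega$ is empty, take $g_t=0$. Otherwise fix $x_0\in\Omega$.

Lift each $z\in B$ to the unit vector $\tilde z=(z,\sqrt{1-\|z\|^2})$. Then $q_z(x)=\|\tilde z-(x,0)\|^2/4$ for $x\in X$. The triangle inequality along $z_t,x_0,\bar z,x$ gives, for every $x\in\Omega$,
$$q_{z_t}(x)\le3\big(q_{z_t}(x_0)+q_{\bar z}(x_0)+q_{\bar z}(x)\big)\le\tau_t:=3q_{z_t}(x_0)+\frac{6M}n.$$
The numbers $\tau_t$ do not depend on $x$, and $\sum_t\tau_t\le9M$.

If $\tau_t>1/2$, put $g_t=\min\{M,\ell_{z_t}\}-q_{z_t}\in\mathcal G$. There are at most $18M$ such indices.

If $\tau_t\le1/2$, put
$$g_t(x)=\int_0^{\tau_t}\frac{(q_{z_t}(x)-\tau)_+}{(1-\tau)^2}\,d\tau.$$
This is a nonnegative combination of hinges with total weight $\tau_t/(1-\tau_t)\le2\tau_t$. By Taylor's formula for $-\ln(1-q)$ with integral remainder, $g_t=\ell_{z_t}-q_{z_t}$ on $\Omega$.

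On $\Omega$, the sum $D+\sum_tg_t$ is thus $F$ with some of its nonnegative terms truncated at $M$. This proves (6). In (6), the function $\min\{M,D\}$ belongs to $\mathcal A$, the hinges have total weight at most $18M$, and at most $18M$ terms come from $\mathcal G$. By (R1) and (R2),
$$R(\mathcal P_M)\le R(\mathcal A)+18M\,R(\mathcal H)+18M\,R(\mathcal G)\le165M^2+M\sqrt{2\ln s}.$$
■

## Appendix C. Analysis of `Step`

**Proof of Lemma 7.1** A center of level $i$ is within $\sqrt2\,r_i$ of its parent, and at distance at least $r_i$ from each sibling. Summing a geometric series, all its descendants are within $2r_{i+1}=r_i/8$ of it.

Write $r=r_j$ and $k=k_j$, and note that $\|w_i^\pm-u\|\le2r$. Stopping early does not change the returned center, so for correctness we may suppose that all $2Ak^2/r^2$ classifiers are applied. The counts $Y_i^\pm$ are then independent binomial variables, each with variance at most its mean. Let $Y$ be their sum.

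**The input is below $u$.** Let $u_\xi$ be the child of $u$ on the path to $x$. Then $\|x-u\|\le2r$, so each miss probability is at most $4r^2$ and $\mathbb EY\le8Ak^2$. By Chebyshev's inequality, $\Pr[Y>16Ak^2]\le1/A$.

Call an index $i$ *good* if $|e_i\cdot(x-u_\xi)|\le r/(2\sqrt k)$. Since $\|x-u_\xi\|\le r/8$, at most $k/16$ indices are not good. For a good index,
$$\xi_i\,\mathbb E[Y_i^--Y_i^+]=\frac{Ak}{r^2}\cdot r\,\xi_i(e_i\cdot x)\ge\frac{A\sqrt k}2,\qquad\mathrm{Var}(Y_i^--Y_i^+)\le8Ak.$$
Its sign is therefore wrong or tied with probability at most $32/A$. By Markov's inequality, with probability at least $1-512/A$ this happens for fewer than $k/16$ good indices. In that case the sign vector differs from $\xi$ in fewer than $k/8$ places, and its nearest codeword is $\xi$. The total failure probability is at most $513/A$.

**The input is not below $u$.** The ancestors of $u$ and $x$ first differ at some level $1\le i\le j-1$, where they are siblings. Thus
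$$\|x-u\|\ge r_i-2\cdot\frac{r_i}8\ge12r.$$
Each miss probability is at least $(10r)^2/4$, so $\mathbb EY\ge50Ak^2$. By Chebyshev's inequality, $\Pr[Y\le16Ak^2]\le4/\mathbb EY\le1/A$. Outside this event `Step` returns the parent of $u$, which is the correct neighbor.

**The number of leaves.** A leaf of `Step` is determined by the positions of its misses. There are $n=2Ak^2/r^2$ positions, and because of the early stop there are at most $b=16Ak^2+1$ misses. Since $r^{-2}=256^j$, the number of leaves is at most
$$\sum_{i\le b}\binom ni\le r^{-2b}(1+r^2)^n\le\exp\big(17Ak^2j\ln256+2Ak^2\big)\le\exp(100Ajk^2).$$
■

## Appendix D. Proofs of the theorems of Section 4

For uniformly random labels $y_i=(1+\sigma_i)/2$, let $\hat e$ be the least training error of a tree of size at most $s$. By (1) and Theorem 6.1,
$$\mathbb E\,\hat e=\frac12-\frac{R(\mathcal F_{s,d})}{\sqrt m}\ge\frac12-\frac{e^{C\Lambda}}{\sqrt m}.\tag{7}$$

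**Proof of Theorem 4.1** If $\hat e\le\epsilon$ for every labeling, then (7) gives $m\le e^{2C\Lambda}/(1/2-\epsilon)^2$.

For the lower bound, let $\mu=\min\{d,\ln s\}$ and apply Theorem 7.1 with $H=\lfloor\sqrt{\ln s/(C_\epsilon\ln\mu)}\rfloor$. For $s\ge s_\epsilon$ we have $(\ln s)^{1/3}\le H\le\ln s-1$, so $\frac13\ln\mu\le g\le\ln\mu$. The tree has size at most $s$, and it $\epsilon$-identifies at least $e^{Hg/16}\ge e^{c_\epsilon\Lambda}$ points. ■

**Proof of Theorem 4.2** Let $\nu=\min\{d,\ln m\}$.

For the first part, take $s=\lfloor e^{cE}\rfloor$ with $c\le\ln2$. For large $m$ we have $s\ge8$. Since $\ln s\le\ln^2m$, we get $\ln\min\{d,\ln s\}\le2\ln\nu$, and hence $\Lambda^2\le2c\ln^2m$. For a small enough absolute constant $c$, (7) gives $\mathbb E\,\hat e\ge1/2-m^{-1/4}$. Changing one label changes $\hat e$ by at most $1/m$. By McDiarmid's inequality,
$$\Pr\big[\hat e<\mathbb E\,\hat e-m^{-1/4}\big]\le e^{-2\sqrt m}.$$

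For the second part, apply Theorem 7.1 with $H=\lceil32\ln m/\ln\nu\rceil$. For large $m$ we have $\sqrt{\ln m}\le H+1\le\ln^2m$, so $\frac12\ln\nu\le g\le2\ln\nu$. At least $m$ points are identified, and $H^2g=O(E)$. ■

**Proof of Theorem 4.3** By (1), the class of error functions has the same complexity $R$ as $\mathcal F_{s,d}$. By symmetrization, an empirical error minimizer has expected excess error at most $2\,\mathbb E R(\mathcal F_{s,d})/\sqrt m$. Theorem 6.1 gives the upper bound.

For the lower bound, the proof of Theorem 4.1 provides $N=\lceil e^{c_{0.1}\Lambda}\rceil$ points that are $0.1$-identified by a tree of size at most $s$. Let $m\ge N$ and $\beta=\frac18\sqrt{N/m}$. Draw $\sigma\in\{\pm1\}^N$ uniformly. Let $x$ be uniform on the $N$ points, with $\Pr[y=1\mid x_i]=1/2+\beta\sigma_i$. A classifier that predicts $1$ with probability $h(x)$ has error
$$\frac12-\frac\beta N\sum_{i=1}^N\sigma_i(2h(x_i)-1).$$
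For every $\sigma$, some tree of size at most $s$ therefore has error at most $1/2-0.8\beta$.

Flipping one $\sigma_i$ changes the law of the sample by at most $16\beta^2m/N=1/4$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is below $0.4$. The output $h$ of any learner thus satisfies $\mathbb E[\sigma_i(2h(x_i)-1)]\le0.4$ for every $i$. Its expected excess error, averaged over $\sigma$, is at least
$$0.4\,\beta=\frac1{20}\sqrt{\frac Nm}.$$
For $s$ larger than an absolute constant, this is at least $e^{c\Lambda}/\sqrt m$. ■
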